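# Raising the Stakes: Exact Convergence of Multi Agent Q-Learning Far from Network Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a game at distance $\delta$ from a network zero-sum game, smooth Q-Learning with exploration rate $T$ is known to enter a region whose size is controlled by $\delta/T$. This guarantee is the same for every zero-sum game, and it says little once $\delta$ exceeds $T$. We ask whether some zero-sum games protect convergence at much greater distances, and show that they do. For any action sets, we construct a network zero-sum game with a prescribed fully mixed equilibrium and stakes at most one, such that Q-Learning converges globally and exponentially in every game within distance of order $T^{1-1/m}$. Here $m$ is at most half the dimension of the strategy space, rounded up. As a consequence, any Quantal Response Equilibrium of any finite game can be made the global attractor of Q-Learning by fixed, fair side bets between pairs of agents. For two-action games we prove that the exponent is optimal on networks of disjoint edges, and on all networks with at most four agents. We also find the order of the convergence radius, as $T\to0$, of every two-action network zero-sum game with a uniform equilibrium.

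## 1 Introduction

Smooth Q-Learning converges to a unique Quantal Response Equilibrium (QRE) in every network zero-sum game (NZSG), however little the agents explore [2]. Hussain, Belardinelli and Piliouras [1] studied what remains of this under perturbation. If an $N$-agent game $G$ lies within distance $\delta$ of an NZSG $Z$, then the Kullback-Leibler divergence between the QRE of $Z$ and play in $G$ is asymptotically at most $N\delta/T_{\min}$, where $T_{\min}$ is the least exploration rate. Inside this region, learning need not settle.

The payoffs of $Z$ do not appear in this bound. This suggests a question: **does it matter which zero-sum game is nearby?** In particular, can a well chosen $Z$ force exact convergence when $\delta$ is far larger than the exploration rates?

Dominant actions would achieve this trivially, so we require $Z$ to have a fully mixed Nash equilibrium. The answer then appears to be no. Such a game moves strategies along level sets of the divergence and contributes no damping of its own. We show that the answer is nevertheless yes.

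**Summary of Main Contributions.** We introduce *ladder games*, which are NZSGs built from simple bets with geometrically decreasing stakes. For any ratio $\delta/T$, a single ladder game makes Q-Learning converge exponentially in every game within distance $\delta$ of it, whether or not that game is a network game (Theorem 1). With stakes at most one, the admissible distance is of order $T^{1-1/m}$. Arguments based on monotonicity only reach order $T$.

It follows that every QRE of every finite game, including an unstable one, becomes globally attracting after adding pairwise zero-sum bets which are fair at that QRE (Corollary 2). The learning rule and the exploration rates are left unchanged.

We then study the limits of this effect in two-action games. Two bets with insufficiently separated stakes can be driven into resonance. This shows that the exponent is optimal on networks of disjoint edges, and a separate argument covers all networks with at most four agents (Theorem 2). Optimality over all larger networks remains open. Finally, the stakes must be tuned to $T$: with exactly two exceptions, a fixed game tolerates only perturbations of order $T$ (Theorem 3).

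### 1.1 Related Work

Exact convergence of Q-Learning is known in weighted NZSGs [2], in weighted potential and weighted monotone games (see [3]), and in $2\times2$ games [7]. For general games, the available criteria ask exploration to dominate some measure of the interaction between agents [3, 4, 5]. Sharp constants for contraction criteria of this kind appear in [6]. A zero-sum term leaves the monotonicity of a game unchanged, and a large one destroys contraction. These methods therefore cannot give Theorem 1, as the remark in Section 4 makes precise.

The closest idea to ours is *stabilisation by rotation*. Crauel, Damm and Ilchmann [8] showed that a linear system with negative trace can be stabilised by adding a skew-symmetric matrix, following work on stabilisation by noise [9]. Wang and Chizat [10] found a related averaging effect in the local convergence of min-max gradient methods. These results are linear or local. Grimmer et al. [11] obtain global convergence from strong interaction in two-player minimax problems, but for the proximal point method, which already converges in bilinear games.

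Our result is global for a nonlinear flow whose zero-sum part is conservative [12] and can be chaotic [13]. The proof modifies the Lyapunov function of [1, 2] by small correction terms, a standard device in averaging [14] and hypocoercivity [15]. The new ingredients are a choice of game and coordinates for which these corrections can be controlled on the whole simplex, and the matching resonance obstruction.

Payments have also been used to implement equilibria [16] and to steer no-regret learners [17]. In those works an outside party pays the agents. Our transfers are made between the agents and sum to zero in every outcome.

## 2 Preliminaries

There are $N\ge2$ agents. Agent $k$ has $n_k\ge2$ actions and plays a mixed strategy $x_k\in\Delta_k$, and $\Delta=\prod_k\Delta_k$. Payoffs are $u_k(x)=\langle x_k,r_k(x_{-k})\rangle$, where the reward vector $r_k$ is affine in the strategy of each opponent. We write $D_{KL}(q\|x)=\sum_{k,i}q_{ki}\ln(q_{ki}/x_{ki})$. Scalar functions act on vectors entrywise, and $v\equiv v'$ means that $v-v'$ has equal entries.

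**Network Zero-Sum Games.** A network game has payoffs $u_k=\sum_{l\ne k}x_k^\top A^{kl}x_l$. It is an NZSG if $\sum_ku_k=0$ on $\Delta$.

**Maximum Pairwise Difference.** As in [18, 1], the distance between games with payoffs $u$ and $u'$ is
$$d(\Gamma,\Gamma')=\max_{k,\,x,\,y_k}\big|(u_k-u'_k)(y_k,x_{-k})-(u_k-u'_k)(x_k,x_{-k})\big|.$$

**Q-Learning Dynamics.** With exploration rates $T_k>0$, the dynamics on $\Delta$ are
$$\frac{d}{dt}\ln x_k\equiv r_k(x_{-k})-T_k\ln x_k.\tag{QLD}$$
All trajectories start, and hence remain, in the interior of $\Delta$. The interior rest points are the QRE, and every game has at least one [19].

**Definition 1.** A game is *convergent* if it has a QRE which is Lyapunov stable and attracts every trajectory. When all rates equal $T$, the *convergence radius* $\operatorname{rad}_T(Z)$ is the supremum of those $\delta$ for which every $G$ with $d(Z,G)\le\delta$ is convergent.

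**Ladder Games.** A *slot* is a pair $a=(k,i)$ with $i<n_k$, and we write $x_a=x_{ki}$. There are $\nu=\sum_k(n_k-1)$ slots. Form as many disjoint pairs of slots $(a_1,b_1),\dots,(a_\mu,b_\mu)$ as possible, with the two slots of each pair owned by different agents. Then
$$\mu=\min\Big\{\lfloor\nu/2\rfloor,\ \nu-\max_k(n_k-1)\Big\},$$
and all unpaired slots belong to one agent.

The slots $a_j,b_j$ have *level* $j$, and unpaired slots have level $\mu+1$. We label each agent's slots in order of increasing level. Set
$$m=\begin{cases}\mu&\text{if every slot is paired,}\\ \mu+1&\text{otherwise.}\end{cases}$$
Thus $m=\lceil N/2\rceil$ when all agents have two actions, and $m=n-1$ for $n\times n$ games.

**Definition 2.** Let $p$ be an interior point of $\Delta$. In the *ladder game* with centre $p$ and stakes $\lambda_1,\dots,\lambda_\mu$, for each $j$ the owner of $b_j$ pays the owner of $a_j$ the amount
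$$\lambda_j(x_{a_j}-p_{a_j})(x_{b_j}-p_{b_j}).$$

A ladder game is an NZSG. Each bet is *fair at $p$*: its expected value is zero whenever either party plays according to $p$. In particular, $p$ is a fully mixed Nash equilibrium.

## 3 Far from Network Zero-Sum Games

We first prove convergence in a large ball around a ladder game. We then apply this to stabilise arbitrary games.

### 3.1 Exact Convergence

**Theorem 1.** *Fix the action sets and an interior point $p$. There is a constant $\kappa\ge1$ such that the following holds for all $0<T\le\delta$. Let $Z$ be the ladder game with centre $p$ and stakes*
$$\lambda_j=\kappa\delta\,(\kappa\delta/T)^{m-j},\qquad j=1,\dots,\mu.$$
*Let $G$ be any game with $d(Z,G)\le\delta$, and let $T_k\in[T,\delta]$ for all $k$. Then $G$ has a unique QRE $q$, and every trajectory of (QLD) in $G$ satisfies*
$$D_{KL}(q\|x(t))\le2e^{-Tt/2}\,D_{KL}(q\|x(0)).$$

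Taking $\kappa\delta=T^{1-1/m}$ gives explicit stakes.

**Corollary 1.** *For $T\le\kappa^{-m}$, the ladder game with stakes $1,T^{1/m},T^{2/m},\dots$ has $\operatorname{rad}_T(Z)\ge T^{1-1/m}/\kappa$.*

The mechanism is as follows. Each bet makes two slots oscillate, and different bets do so at very different speeds. The perturbation changes the divergence through products of these oscillations. Such products average to nearly zero, while the damping from exploration accumulates.

Throughout the proof, $c$, $C$ and the constants in $O(\cdot)$ depend only on the action sets and $p$. We take $\kappa$ large compared with them, and put $\lambda_{\mu+1}=\kappa\delta$.

Let $K$ be the skew-symmetric matrix, indexed by all pairs $(k,i)$, whose only nonzero entries are $K_{a_jb_j}=-K_{b_ja_j}=\lambda_j$. The rewards of $G$ satisfy
$$r_k\equiv[K(x-p)]_k+w_k(x_{-k}),$$
where $w_k$ is affine in each opponent's strategy. We normalise $w_{kn_k}=0$, so that $|w_{ki}|\le\delta$.

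Fix any QRE $q$ of $G$. We first locate it, using a static form of the argument in [1].

**Proposition 1.** *For all $k,i$ we have $T_k\ln(1/q_{ki})\le C\delta$. For every paired slot $a=(k,i)$ of level $j$,*
$$|q_a-p_a|\le C\delta/\lambda_j,\qquad q_a\ge c,\qquad \sum_{i'>i}q_{ki'}\ge c.$$

*Proof.* The QRE equation is $T_k\ln q_k\equiv[K(q-p)]_k+w_k(q_{-k})$. Take its inner product with $q_k-p_k$ and sum over $k$. The term containing $K$ vanishes, and the entropy of $q_k$ is at most $\ln n_k$. Hence
$$\sum_{k,i}T_k\,p_{ki}\ln(1/q_{ki})\le N\delta+\sum_kT_k\ln n_k\le C\delta,$$
which gives the first claim.

Now subtract the equation for an agent's last action from the equation for one of that agent's paired slots. If $a$ is the partner of that slot, this gives $\lambda_j|q_a-p_a|\le C\delta$. The last two claims follow for large $\kappa$, because $\lambda_j\ge\kappa\delta$ and all slots of an agent which precede a paired slot are paired. ∎

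Put $\xi=x-q$ and $e_k=w_k(x_{-k})-w_k(q_{-k})$. Then (QLD) reads
$$\frac d{dt}\ln x_k\equiv f_k:=(K\xi)_k+e_k-T_k\ln(x_k/q_k).\tag{1}$$
Let $H_k=D_{KL}(q_k\|x_k)$ and $H=\sum_kH_k$. We have $\dot H=\sum_k\langle\xi_k,f_k\rangle$ and $\langle\xi_k,\ln(x_k/q_k)\rangle\ge H_k$. Since $K$ is skew-symmetric,
$$\dot H\le P-\sum_kT_kH_k,\qquad P:=\sum_k\langle\xi_k,e_k\rangle.\tag{2}$$
The term $P$ can be of order $\delta H$, which is much larger than the damping. We will cancel it, using coordinates in which a fast bet does not act on slower slots.

For a paired slot $a=(k,i)$, let
$$z_a(x)=\frac{x_{ki}}{\sum_{i'\ge i}x_{ki'}},\qquad \pi_a=\sum_{i'\ge i}q_{ki'}.$$
For an unpaired slot $a=(k,i)$, let $z_a(x)=x_{ki}/\sum_{i'\in U}x_{ki'}$, where $U$ consists of that agent's unpaired slots and last action. In both cases put $\eta_a=z_a(x)-z_a(q)$. For every slot,
$$x_{ki}=z_{ki}\prod_{i'<i,\ (k,i')\text{ paired}}(1-z_{ki'}).\tag{3}$$
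In particular, $|\xi|\le C|\eta|$ and $|e_k|\le C\delta|\eta|$.

For a paired slot, write $\zeta_a=z_a(q)$ and define
$$s_a=\ln\frac{z_a}{1-z_a}-\ln\frac{\zeta_a}{1-\zeta_a},\qquad h_a=\ln(1-\zeta_a+\zeta_ae^{s_a})-\zeta_as_a.$$
Here $h_a$ is the divergence between the two-point distributions with parameters $\zeta_a$ and $z_a$, and $dh_a/ds_a=\eta_a$. By Proposition 1, $\zeta_a\in[c,1-c]$. Considering $|s_a|\le1$ and $|s_a|>1$ separately gives
$$c\min(s_a^2,|s_a|)\le h_a\le|s_a|,\qquad 0\le s_a\eta_a\le Ch_a,\qquad z_a(1-z_a)|s_a|\le C|\eta_a|.\tag{4}$$

By the chain rule for divergences, $H_k$ is the sum of $\pi_ah_a$ over the paired slots of $k$, together with a term for the conditional distribution on $U$ if $k$ has unpaired slots. All the weights are at least $c$. Thus, for each paired slot $a$ of agent $k$,
$$h_a\le CH_k,\qquad|\eta|^2\le CH,\qquad|s_a|\,|\eta|\le CH.\tag{5}$$
The second bound is Pinsker's inequality. The third follows from (4) and the first two, using $|\eta|\le C$ when $|s_a|>1$.

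**Lemma 1.** *If $a$ is a paired slot of level $j$ owned by $k$, then*
$$\dot s_a=(K\xi)_a-T_ks_a+O(\lambda_{j+1}|\eta|).$$
*Every slot $a$ of level $j\le\mu+1$ satisfies $|\dot\eta_a|\le C\lambda_j|\eta|$.*

*Proof.* Positive probability vectors $u,v$ satisfy
$$\sum_iu_i|\ln(u_i/v_i)|\le\Big(1+\max_i\ln(1/v_i)\Big)\|u-v\|_1.$$
Indeed, if $u_i<v_i$, the $i$th term is at most $v_i-u_i$. Otherwise, write it as $(u_i-v_i)\ln(u_i/v_i)+v_i\ln(u_i/v_i)$ and bound the last summand by $u_i-v_i$.

Let $\hat x,\hat q$ be $x_k,q_k$ conditioned either on the actions following a paired slot or on $U$. Then $\hat x$ is a polynomial in the $z$ coordinates, so $\|\hat x-\hat q\|_1\le C|\eta|$. Also $\hat q_i\ge q_{ki}$. Proposition 1 therefore gives
$$T_k\sum_i\hat x_i|\ln(\hat x_i/\hat q_i)|\le C\delta|\eta|.\tag{6}$$

For a paired slot $a=(k,i)$, condition on the actions $i'>i$. By (1), $\dot s_a=f_{ki}-\sum_{i'>i}\hat x_{i'}f_{ki'}$, that is,
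$$\dot s_a=(K\xi)_a-T_ks_a+e_a-\sum_{i'>i}\hat x_{i'}(K\xi+e)_{ki'}+T_kD_{KL}(\hat x\|\hat q).\tag{7}$$
The actions $i'>i$ carry stakes of at most $\lambda_{j+1}$, so (6) proves the first claim. The second claim for paired slots follows from $\dot\eta_a=z_a(1-z_a)\dot s_a$ and (4).

For an unpaired slot $a=(k,i)$, condition on $U$. Then $\dot\eta_a=\hat x_i\big(f_{ki}-\sum_{i'\in U}\hat x_{i'}f_{ki'}\big)$. Since $K\xi$ vanishes on $U$, this is $O(\delta|\eta|)$ by (6). ∎

Call a polynomial in $\eta$ *admissible* if each of its monomials is a product of at least two distinct variables, none repeated, of which at most one is unpaired.

The function $P$ is affine in each agent's strategy, is $O(\delta)$ at pure profiles, and vanishes to second order at $q$. Only one agent has unpaired slots. By (3), $P$ is therefore admissible, with coefficients $O(\delta)$.

**Lemma 2.** *Let $Q$ be admissible with coefficients $O(\delta)$, and suppose each of its monomials contains a variable of level at most $m-1$. Then*
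$$Q=\sum_{j=1}^{m-1}\big(\xi_{a_j}A_j+\xi_{b_j}B_j+\eta_{a_j}\xi_{b_j}F_j\big),$$
*where $A_j,B_j,F_j$ are polynomials in the variables of level greater than $j$, with coefficients $O(\delta)$ and $A_j(0)=B_j(0)=0$.*

*Proof.* For a paired slot $a$ of level $j$, equation (3) gives $\xi_a=\pi_a\eta_a+R_a$. Each monomial of $R_a$ is a product of distinct variables of the same agent, all of level at most $j$ and at least one of level below $j$.

A monomial of $Q$ whose least level is $j$ has one of the forms
$$\eta_{a_j}L,\qquad\eta_{b_j}L,\qquad\eta_{a_j}\eta_{b_j}L,$$
where $L$ involves only levels above $j$. In the first two cases $L$ is not constant. Replace the monomial by, respectively,
$$\xi_{a_j}L/\pi_{a_j},\qquad\xi_{b_j}L/\pi_{b_j},\qquad\eta_{a_j}\xi_{b_j}L/\pi_{b_j}.$$
The difference is admissible, and each of its monomials contains a variable of level below $j$.

Do this for $j=m-1,\dots,1$ in turn. No remainder is left at $j=1$. Since $\pi_a\ge c$, each round enlarges the coefficients by a bounded factor. ∎

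*Proof of Theorem 1.* **Step 1: the slowest bet.** If some slot is unpaired, then $m-1=\mu$ and Lemma 2 applies to $Q=P$. In this case put $V_0=H$.

Otherwise $m=\mu$. The only admissible monomial excluded by Lemma 2 is $\eta_a\eta_b$, where $a=a_m$ and $b=b_m$. Now $a$ is the last slot of its owner $k$, so (7) gives
$$\dot h_a=P_0-T_ks_a\eta_a,\qquad P_0:=\eta_a(\kappa\delta\,\xi_b+e_a).$$
The polynomial $P_0$ is admissible, because $\xi_b$ and $e_a$ do not depend on $x_k$. Its coefficient of $\eta_a\eta_b$ is $\kappa\delta\pi_b+O(\delta)$. Hence there is $\gamma=O(1/\kappa)$ for which $Q=P+\gamma P_0$ has no such term. The coefficients of $Q$ are $O(\delta)$. Put $V_0=H+\gamma h_a$.

In both cases, (2), (4) and (5) give
$$|V_0-H|\le CH/\kappa,\qquad\dot V_0\le Q-(1-C/\kappa)TH.\tag{8}$$

**Step 2: the other bets.** Decompose $Q$ by Lemma 2, and define
$$W_j=\lambda_j^{-1}\big(s_{a_j}B_j-s_{b_j}A_j+h_{a_j}F_j\big),\qquad V=V_0-\sum_{j=1}^{m-1}W_j.$$
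We have $|A_j|,|B_j|\le C\delta|\eta|$ and $|F_j|\le C\delta$. So (5) gives $|W_j|\le CH/\kappa$.

Write $a=a_j$, $b=b_j$ and $S=|s_a|+|s_b|+|\eta|$. By Lemma 1,
$$\dot s_a=\lambda_j\xi_b+O(\lambda_{j+1}S),\qquad\dot s_b=-\lambda_j\xi_a+O(\lambda_{j+1}S).$$
Since $A_j,B_j,F_j$ involve only levels above $j$, the same lemma bounds their time derivatives by $C\delta\lambda_{j+1}|\eta|$. Using $\dot h_a=\eta_a\dot s_a$ and $h_a\le|s_a|$, we obtain
$$\dot W_j=\xi_aA_j+\xi_bB_j+\eta_a\xi_bF_j+O\Big(\delta\,\frac{\lambda_{j+1}}{\lambda_j}\,S|\eta|\Big).$$
For $j\le m-1$ we have $\delta\lambda_{j+1}/\lambda_j=T/\kappa$, and $S|\eta|\le CH$ by (5). Therefore
$$\sum_j\dot W_j=Q+O(TH/\kappa).$$

**Step 3: decay.** Combining this with (8), for large $\kappa$ we get
$$\tfrac23H\le V\le\tfrac43H,\qquad\dot V\le-\tfrac23TH\le-\tfrac12TV.$$
Hence $H(t)\le2e^{-Tt/2}H(0)$. Every QRE is a constant trajectory, so $q$ is the only one. ∎

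### 3.2 Stabilising an Arbitrary Game

Theorem 1 places no upper limit on $\delta$. An arbitrary game can therefore play the role of the perturbation.

**Corollary 2.** *Let $\Gamma$ be any finite game, let $T_1,\dots,T_N>0$, and let $q$ be any QRE of $\Gamma$. There is a ladder game $Z$, fair at $q$, such that $q$ is the unique QRE of $\Gamma+Z$ and every trajectory in $\Gamma+Z$ satisfies*
$$D_{KL}(q\|x(t))\le2e^{-T_{\min}t/2}D_{KL}(q\|x(0)).$$

*Proof.* Apply Theorem 1 with $p=q$, $T=T_{\min}$ and $\delta=\max\{d(0,\Gamma),\max_kT_k\}$, where $0$ is the game with zero payoffs. Then $d(Z,\Gamma+Z)\le\delta$. The rewards of $Z$ vanish at $q$, so $q$ is a QRE of $\Gamma+Z$. ∎

Designing the bets requires only $q$ and bounds on the payoffs and exploration rates. For three agents with two actions each, one bet between any two of them suffices. For $n\times n$ games, $n-1$ bets suffice. The expected payment on each bet decays exponentially along every trajectory, although realised payments can be large.

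## 4 Limits in Two-Action Games

In this section every agent has two actions and exploration rate $T$. Put $\sigma_k=x_{k1}-x_{k2}$. For a matrix $M$ with zero diagonal, let $\Gamma(M)$ be the game with payoffs $u_k=\sigma_k(M\sigma)_k$. In the variables $y=\operatorname{artanh}\sigma$, the dynamics and distance are
$$\dot y=M\tanh y-Ty,\qquad d(\Gamma(M),\Gamma(M'))=2\max_k\sum_l|M_{kl}-M'_{kl}|.$$
The origin is a rest point. So $\Gamma(M)$ is not convergent if $M$ has an eigenvalue of real part greater than $T$.

Every two-action NZSG in which uniform play is a Nash equilibrium is at distance zero from some $\Gamma(K)$ with $K$ skew-symmetric. We write $\operatorname{rad}_T(K)$ for its radius. Its *edges* are the pairs $\{k,l\}$ with $K_{kl}\neq0$, and $|K_{kl}|$ is the *weight* of the edge. Ladder games with uniform centre have disjoint edges, of weights $\lambda_j/4$.

*Remark.* Take such a ladder game with $N\ge3$, and two agents $k,l$ with no bet between them. Set $M_{kl}=M_{lk}=\varepsilon>T$. The corresponding $2\times2$ principal submatrix of $M-TI$ has negative determinant. The entropy-regularised game is then not monotone for any positive weighting of the agents. Thus weighted monotonicity certifies a radius of at most $2T$ for the games of Corollary 1.

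**Theorem 2.** *Let $K$ be skew-symmetric with weights at most $\Lambda$, where $\Lambda\ge T$, and let $m=\lceil N/2\rceil$. Suppose that the edges of $K$ are disjoint, or that $N\le4$. Then, for an absolute constant $C$,*
$$\operatorname{rad}_T(K)\le C\,T^{1-1/m}\Lambda^{1/m}.$$

This matches the exponent in Corollary 1. It also shows that, on disjoint edges, a radius $\delta>CT$ requires a weight of at least $T(\delta/CT)^m$, which is exponential in the number of agents.

**Theorem 3.** *Fix a skew-symmetric $K$. As $T\to0$,*
$$\operatorname{rad}_T(K)=\begin{cases}\Theta(1)&\text{if }N=2\text{ and }K\ne0,\\ \Theta(\sqrt T)&\text{if }N=3\text{ and }K\text{ has exactly one edge},\\ \Theta(T)&\text{otherwise.}\end{cases}$$

We begin with two linear obstructions. A union of connected components evolves independently of the other agents, so it is enough to destroy convergence there.

**Lemma 3.**

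1. *If two agents have mutual weight $\ell\ge0$ and no other edges, then $\operatorname{rad}_T(K)\le2\ell+4T$.*
2. *If $N\ge3$ and the largest weight is $\ell$, then $\operatorname{rad}_T(K)\le C_N(T+\sqrt{T\ell})$.*

*Proof.* For part 1, replace both entries between the two agents by $2T$. This creates the eigenvalue $2T$.

For part 2, suppose first that $\ell\le9N^3T$. Replace $K$ by the matrix whose only nonzero entries are $M_{12}=M_{21}=2T$. The distance is at most $C_NT$.

Otherwise let $\varepsilon=3\sqrt{N^3T\ell}<\ell$, and assume $|K_{12}|=\ell$. Form $M$ by adding $\alpha$ to $K_{23}$ and $\beta$ to $K_{31}$. Then $\operatorname{tr}M^3$ is affine in each of $\alpha,\beta$, and its $\alpha\beta$ coefficient is $3K_{12}$. For some $\alpha,\beta\in\{\pm\varepsilon\}$, therefore,
$$|\operatorname{tr}M^3|\ge3\ell\varepsilon^2=27N^3T\ell^2.$$

Suppose all eigenvalues $\chi$ of $M$ have real part at most $T$. As $\operatorname{tr}M=0$, we get $\sum|\operatorname{Re}\chi|\le2NT$. Also $|\chi|\le2N\ell$ and $|\operatorname{Re}\chi^3|\le3|\operatorname{Re}\chi||\chi|^2$. Hence $|\operatorname{tr}M^3|\le24N^3T\ell^2$, a contradiction. So the radius is at most $2\varepsilon$. ∎

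The next obstruction is nonlinear. A pair of agents oscillates more slowly as its amplitude grows. A fast pair can therefore keep time with a slow one, and a weak coupling lets each sustain the other.

**Lemma 4.** *If two connected components of $K$ are single edges, of weights $\ell_1\ge\ell_2>0$, then $\operatorname{rad}_T(K)\le CT\ell_1/\ell_2$ for an absolute constant $C$.*

*Proof.* Put $\rho=\ell_1/\ell_2$ and $\theta=T/\ell_2$. By Lemma 3(1), we may assume that $\theta$ is below any fixed absolute constant.

Order the four agents so that the two blocks of $K$ are $\ell_1J$ and $\ell_2J$, where $J(u_1,u_2)=(-u_2,u_1)$. For $\alpha,\beta\in[0,10^6]$, replace them by
$$M=\begin{pmatrix}\ell_1J&\rho T\alpha I\\T\beta I&\ell_2J\end{pmatrix}.$$
The distance is at most $2\cdot10^6\rho T$. Writing $y=(\rho u,v)$ and rescaling time by $\ell_2$ gives
$$\dot u=J\tanh(\rho u)+\theta(\alpha\tanh v-u),\qquad\dot v=J\tanh v+\theta(\beta\tanh(\rho u)-v).\tag{9}$$
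This system is invariant under $(u,v)\mapsto(Ju,Jv)$. We will find a solution which completes an exact quarter turn, and which is therefore periodic.

Start at $u=(r,0)$ and $v=(6,0)$, with $r\in[1,34]$. Modify (9) by freezing $u$ at the first time $\tau_u$ when $u_1=0$, and freezing $v$ at the first time $\tau_v$ when $v_1=0$. Both vectors stay in the closed positive quadrant. Indeed, their second coordinates initially increase, and then satisfy $\dot u_2\ge-\theta u_2$ and $\dot v_2\ge-\theta v_2$. Up to time $200$, the terms containing $\theta$ in (9) are $O(\theta)$, uniformly in $\rho,r,\alpha,\beta$.

Let $g(s)=\rho^{-1}\ln\cosh(\rho s)$ and $E(u)=g(u_1)+g(u_2)$. Before $u$ is frozen,
$$\dot E=\theta\,\langle\tanh(\rho u),\ \alpha\tanh v-u\rangle,\tag{10}$$
so $E=g(r)+O(\theta)$. The function $g$ is convex, with $g(0)=0$ and $g'(s)\ge\tanh s$ for $s\geq 0$. It follows that
$$r/2-O(\theta)\le\max(u_1,u_2)\le r+O(\theta).$$
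Hence $u_2-u_1$ increases at rate at least $\tanh(1/2)-O(\theta)>0.45$, while $|\dot u_1|\le1+O(\theta)$. The same reasoning applies to $v$, with $\rho=1$ and $r=6$. Thus
$$0.9\,r<\tau_u<5r,\qquad5.4<\tau_v<30.$$
Each first coordinate decreases at a rate bounded away from zero when it is near zero. So the freezing times and final states depend continuously on $(r,\alpha,\beta)$, including when the two times coincide.

Consider three functions on the box $[1,34]\times[0,10^6]^2$.

- The difference $\tau_u-\tau_v$ is negative at $r=1$ and positive at $r=34$.
- The total change in $E(u)$ is negative at $\alpha=0$, by (10). It is positive at $\alpha=10^6$. To see this, note that $\langle\tanh(\rho u),\tanh v\rangle\ge0$ throughout, and that $u_1,v_1\ge1/2$ for $t\le1/4$. The integral of this product therefore exceeds $1/20$, whereas the integral of $\langle\tanh(\rho u),u\rangle$ is at most $170\cdot70$.
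- In the same way, the total change in $\ln\cosh v_1+\ln\cosh v_2$ is negative at $\beta=0$ and positive at $\beta=10^6$.

The Poincaré–Miranda theorem [20] states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component has opposite signs on the $i$th pair of faces.

At such a zero, $u$ and $v$ freeze simultaneously, so they solve (9) until that time. They end at $(0,r)=Ju(0)$ and $(0,6)=Jv(0)$. By symmetry, (9) has a nonconstant periodic orbit. ∎

*Proof of Theorem 2.* Write $R=\operatorname{rad}_T(K)$. For $N\in\{3,4\}$ we have $m=2$, and Lemma 3(2) gives the result. It remains to treat disjoint edges, which includes $N=2$.

If two agents are isolated, or some edge has weight at most $T$, then $R\le6T$ by Lemma 3(1). Otherwise there are $\mu=\lfloor N/2\rfloor$ edges, with weights $\ell_1\ge\dots\ge\ell_\mu>T$. Multiplying the bounds of Lemma 4 for consecutive edges gives
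$$R^{\mu-1}\le(CT)^{\mu-1}\ell_1/\ell_\mu.$$
If $N$ is even, Lemma 3(1) gives $R\le6\ell_\mu$. If $N$ is odd, apply Lemma 3(2) to the last edge and the isolated agent, which gives $R^2\le CT\ell_\mu$. In both cases $R^m\le C^mT^{m-1}\Lambda$, after enlarging $C$. ∎

*Proof of Theorem 3.* Inequality (2) holds for any skew-symmetric $K$. Moreover $|P|\le C_N\delta|\xi|^2\le C'_N\delta H$ by Pinsker's inequality. So the radius is always at least $c_NT$.

In the two exceptional cases, $\Gamma(K)$ is a ladder game with a single stake $\lambda$. For small $T$, Theorem 1 applies with $\delta=\lambda/\kappa$ when $N=2$, and with $\delta=\sqrt{\lambda T}/\kappa$ when $N=3$. Lemma 3 gives the matching upper bounds. It remains to prove the bound $O(T)$ in all other cases.

Suppose that some complex eigenvector $v$ of $K$, with eigenvalue $\mathrm i\omega$, has $\operatorname{Re}(v_k\bar v_l)\ne0$ for some $k\ne l$. Let $S$ have ones in positions $(k,l)$ and $(l,k)$, and zeros elsewhere. Since $K$ is normal, first-order perturbation theory [21, §II.2.3] shows that $K+\varepsilon S$ has an eigenvalue $\mathrm i\omega+\varepsilon\chi+o(\varepsilon)$ for each eigenvalue $\chi$ of the compression of $S$ to that eigenspace. This compression is Hermitian, and it is nonzero because $v^*Sv\ne0$. Choose $\chi\ne0$ and $\varepsilon=2T/\chi$. For small $T$ the resulting eigenvalue has real part greater than $T$, so the radius is $O(T)$.

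Otherwise the entries of every eigenvector are pairwise orthogonal in $\mathbb C\cong\mathbb R^2$, so at most two are nonzero. Applying this to a generic vector shows that each eigenspace is supported on at most two coordinates. It cannot be two-dimensional, since it would then contain a vector with two entries equal to one. Hence all eigenvalues are simple.

For a nonzero eigenvalue, $v$ and $\bar v$ span an invariant coordinate plane. By skew-symmetry, this plane corresponds to a component consisting of one edge. Thus $K$ consists of disjoint edges and at most one isolated agent. For $N\le3$ these are the exceptional cases. For $N\ge4$ there are at least two edges, and Lemma 4 gives the bound $O(T)$. ∎

## 5 Conclusion

Distance from the class of network zero-sum games does not by itself decide whether Q-Learning converges. A zero-sum component with well separated stakes gives exact, global convergence at any ratio of distance to exploration. Such a component can select any QRE of any finite game through fair bets alone. The price is the size of the stakes, and for two-action games on disjoint edges resonance makes that price unavoidable.

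Several questions remain. We have not shown that the exponent $1-1/m$ is optimal over all networks when $N\ge5$, or when agents have more than two actions. Our bounds on the stakes concern a single zero-sum game which must handle a whole ball of perturbations, so bets designed for one known game may be much smaller. Finally, all our results are in continuous time. Large stakes can be expected to require small learning steps, and it would be useful to find the best trade-off between the two.
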